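# A Short Proof of the Upper Bound on the Loss of Acyclic Join Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss incurred by decomposing a relation can be measured by counting the spurious tuples in the join of its projections, or by an entropy expression. Kenig and Weinberger (PODS 2023) related the two measures for a multivalued dependency and a sufficiently large, uniformly random relation of fixed size. With high probability, the logarithm of the relative size of the join exceeds the conditional mutual information by at most an explicit deviation term. We give a short proof of their theorem from first principles. It combines a count of the possible marginals with Maclaurin's inequality, which we also prove, and Markov's inequality. The argument needs no lower bound on the size of the relation and yields a smaller deviation term. In the same random model, it applies to any fixed acyclic schema.

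## 1 Introduction

A relation that satisfies a join dependency can be stored as a collection of projections and recovered by joining them. When the dependency holds only approximately, the join also contains *spurious* tuples. Their number, divided by the size $N$ of the relation, is the *loss* $\rho$. For acyclic schemas, Lee [9] introduced an entropy expression, the $\mathcal J$-measure, which vanishes exactly when $\rho$ does. Kenig et al. [6] used it to search for approximate schemas, and so it matters how well $\mathcal J$ predicts $\rho$.

Kenig and Weinberger [7] showed that $\mathcal J\le\log(1+\rho)$ for every relation. Their main result, Theorem 5.1 of [7], is an approximate converse for a multivalued dependency (MVD) $C\twoheadrightarrow A|B$, for which $\mathcal J=I(A;B\mid C)$. If the relation is a uniformly random set of $N$ tuples, and $N$ is large enough relative to the domain sizes, then with high probability $\log(1+\rho)\le I(A;B\mid C)+\epsilon^*$ for an explicit $\epsilon^*$.

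Theirs is the only proof we know of, and it is long. It bounds the mean of a marginal entropy by a logarithmic Sobolev inequality. It then bounds the fluctuations of that entropy using a comparison of hypergeometric and Poisson laws, Lipschitz approximations of $-x\log x$, a second logarithmic Sobolev inequality, and Poisson concentration. Finally it treats each value of $C$ separately, with the help of Serfling's inequality.

Our proof uses none of these steps. From the marginals of the relation $R$ we build a distribution $Q_R$ whose likelihood on $R$ is an exact function of $I(A;B\mid C)$. By Maclaurin's inequality, a *fixed* distribution rarely gives a random relation a much higher likelihood than the uniform distribution does. There are few possibilities for $Q_R$, so we can sum over all of them.

The ingredients are classical. Summing over possible marginals is the method of types [3], and bounding a fitted likelihood in this way is familiar from universal coding [11]. The distribution $Q_R$ is the maximum likelihood estimate in a decomposable graphical model [8]. It also appears in Section 3 of [7], where $\mathcal J$ is identified with a KL-divergence, and our identity (5) is a form of that observation. Maclaurin's inequality [2], as used here, is also the exponential case of Hoeffding's comparison between sampling with and without replacement [5, Theorem 4]. The closest general tools are the Stirling estimates for types sampled without replacement [4, Lemma 2.1.33], recently applied in [10], and Agrawal's moment bound for the empirical divergence of independent samples [1]. We need neither, because we never estimate the probability of a type or the deviation of an individual entropy. No cited result is assumed in our proofs.

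In summary, for uniformly random relations of a fixed size, we (1) give an elementary proof of the main theorem of [7], with its stated constants, (2) remove its condition on $N$ and reduce its deviation term, and (3) obtain the corresponding bound for any fixed acyclic schema, with coefficient $1$ in front of $\mathcal J$.

## 2 Background

We mostly follow the notation of [7]. Logarithms are natural, and $XY$ stands for the union of the attribute sets $X$ and $Y$.

### 2.1 Data Dependencies

Let $\Omega$ be a finite set of attributes, each with a finite nonempty domain. For $Y\subseteq\Omega$, let $d_Y$ be the product of the domain sizes of the attributes in $Y$. Let $\mathcal D$ be the set of all tuples over $\Omega$, and put $M=|\mathcal D|=d_\Omega$. A *relation* is a nonempty set $R\subseteq\mathcal D$, and we write $N=|R|$. The restriction of a tuple $t$ to $Y$ is $t[Y]$, and $R[Y]=\{t[Y]:t\in R\}$.

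A *schema* is a family $\mathbf S=\{\Omega_1,\dots,\Omega_m\}$ of attribute sets, called *bags*, whose union is $\Omega$. The join $\bowtie_i R[\Omega_i]$ consists of all $t\in\mathcal D$ with $t[\Omega_i]\in R[\Omega_i]$ for every $i$. The loss $\rho(R,\mathbf S)$ is defined by the equality in

$$
1+\rho(R,\mathbf S)=\frac{|\bowtie_i R[\Omega_i]|}{N}\le\frac MN. \tag{1}
$$

The inequality holds because the join is a subset of $\mathcal D$. If $A,B,C$ partition $\Omega$, then the MVD $\phi=C\twoheadrightarrow A|B$ corresponds to the schema $\{AC,BC\}$, whose loss we denote by $\rho(R,\phi)$.

### 2.2 Information Theory

The *empirical distribution* $P_R$ is the uniform distribution on $R$. We use the same symbol for its marginals: for a tuple $y$ over $Y$, the number $P_R(y)$ is the fraction of $t\in R$ with $t[Y]=y$. The entropy of $Y$ is $H(Y)=-\sum_{y\in R[Y]}P_R(y)\log P_R(y)$, and in particular $H(\Omega)=\log N$. Since each $y$ is the restriction of exactly $NP_R(y)$ tuples of $R$, this definition can be rewritten as

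$$
\prod_{t\in R}P_R(t[Y])=e^{-NH(Y)}. \tag{2}
$$

The conditional mutual information is

$$
I(A;B\mid C)=H(AC)+H(BC)-H(C)-H(ABC). \tag{3}
$$

All these quantities are functions of $R$, so they are random when $R$ is.

## 3 Spurious Tuples: The Upper Bound for an MVD

In this section we state the bound for one MVD, deduce the theorem of [7] from it, and then prove it.

**Definition 3.1 (Random relation model [7]).** For $1\le N\le M$, a *random relation of size $N$* is a uniformly random $N$-element subset of $\mathcal D$.

**Theorem 3.2 (Confidence bound for an MVD).** *Let $\phi=C\twoheadrightarrow A|B$, let $R$ be a random relation of size $N$, and let $\delta\in(0,1)$. Put*

$$
K=(d_A+d_B)\,d_C,\qquad \epsilon(\phi,N,\delta)=\frac{K\log(N+1)+\log(1/\delta)}{N}.
$$

*Then, with probability larger than $1-\delta$,*

$$
\log[1+\rho(R,\phi)]\;\le\;\log\frac MN\;\le\; I(A;B\mid C)+\epsilon(\phi,N,\delta). \tag{4}
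$$

**Corollary 3.3 (Theorem 5.1 of [7]).** *In the setting of Theorem 3.2, suppose that $d_A\ge d_B$, put $\bar d=\max\{d_A,d_C\}$, and suppose that $N\ge256\,d_A\bar d\log(384\bar d/\delta)$. Then, with probability larger than $1-\delta$,*

$$
\log[1+\rho(R,\phi)]\le I(A;B\mid C)+\epsilon^*,\qquad\text{where}\quad \epsilon^*=60\sqrt{\frac{d_A\bar d\,\log^3(6Nd_C/\delta)}{N}}.
$$

*Proof.* Let $x=d_A\bar d/N$ and $L=\log(6Nd_C/\delta)$. Then $x\le1\le L$ and $1\le K\le2d_A\bar d$. Hence

$$
\epsilon(\phi,N,\delta)\le\frac KN\log\frac{N+1}{\delta}\le2xL\le2\sqrt{xL^3}=\frac{\epsilon^*}{30},
$$

and Theorem 3.2 gives the claim. ∎

The gain is more than a constant factor. Take the example of [7] in which $d_A=d_B=d_C=d$, $N=d^3/2$, and $\delta$ is fixed. There $\epsilon^*$ has order $\sqrt{\log^3(d)/d}$, whereas $\epsilon(\phi,N,\delta)$ has order $\log(d)/d$.

### 3.1 Proof of Theorem 3.2: Counting the Marginals

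The random model enters only through the following lemma, which is proved in Section 3.2.

**Lemma 3.4 (Maclaurin's inequality).** *If $Q$ is a fixed probability distribution on $\mathcal D$ and $R$ is a random relation of size $N$, then*

$$
\mathbb E\prod_{t\in R}\big(M\,Q(t)\big)\le1.
$$

*Proof of Theorem 3.2.* The first inequality in (4) is (1). For the second, define

$$
Q_R(a,b,c)=\frac{P_R(a,c)\,P_R(b,c)}{P_R(c)},
$$

with value $0$ when $P_R(c)=0$. Summing over $a$ and $b$ gives $P_R(c)$, so $Q_R$ is a probability distribution on $\mathcal D$. By (2), (3), and $H(ABC)=\log N$,

$$
Z:=\prod_{t\in R}\big(M\,Q_R(t)\big)=\exp\left(N\Big[\log\frac MN-I(A;B\mid C)\Big]\right). \tag{5}
$$

Let $\mathcal Q=\{Q_{R'}:R'\subseteq\mathcal D,\ |R'|=N\}$. This set is not random. Each $Q_{R'}$ is determined by the $K$ counts $NP_{R'}(a,c)$ and $NP_{R'}(b,c)$, which lie in $\{0,\dots,N\}$ and are not all zero. Thus $|\mathcal Q|<(N+1)^K$. Since $Q_R\in\mathcal Q$ and all the products below are nonnegative, Lemma 3.4 gives

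$$
\mathbb E Z\le\sum_{Q\in\mathcal Q}\mathbb E\prod_{t\in R}\big(M\,Q(t)\big)\le|\mathcal Q|<(N+1)^K. \tag{6}
$$

By Markov's inequality, $Z\le(N+1)^K/\delta$ with probability larger than $1-\delta$. On this event, taking logarithms in (5) and dividing by $N$ gives (4). ∎

### 3.2 Proof of Lemma 3.4: Equalizing the Weights

We use the standard smoothing argument for the inequality of arithmetic and geometric means.

*Proof.* For nonnegative weights $w$ on $\mathcal D$ with average $1$, let $F(w)=\mathbb E\prod_{t\in R}w(t)$. We show that $F(w)\le1$. The lemma is the case $w=MQ$.

Unless all weights equal $1$, there are two tuples with weights $x<1<y$. Each occurs in $R$ at most once, and exchanging them preserves the law of $R$. Therefore

$$
F(w)=\alpha+\beta(x+y)+\gamma xy,
$$

where $\alpha,\beta,\gamma\ge0$ depend only on the other weights. Replace $(x,y)$ by $(1,\,x+y-1)$. The two weights remain nonnegative, their sum is unchanged, and their product grows by $(1-x)(y-1)>0$. So $F$ does not decrease, and the number of weights equal to $1$ increases. After at most $M$ such steps all weights equal $1$, and then $F=1$. ∎

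This completes the proof of the main theorem of [7].

## 4 Spurious Tuples: The Upper Bound for an Acyclic Schema

We now apply the same argument to any number of bags. A schema $\mathbf S$ is *acyclic* if it has a *join tree*, that is, a tree on its bags in which the bags containing any given attribute form a connected subtree. Root this tree and number the bags so that parents precede their children. Let $\Delta_1=\emptyset$, and for $i\ge2$ let $\Delta_i$ be the intersection of $\Omega_i$ with its parent. Writing $\Omega_{1:j}=\Omega_1\cup\dots\cup\Omega_j$, connectedness gives $\Delta_i=\Omega_i\cap\Omega_{1:i-1}$. The $\mathcal J$-measure is

$$
\mathcal J(\mathbf S)=\sum_{i=1}^m\big[H(\Omega_i)-H(\Delta_i)\big]-H(\Omega). \tag{7}
$$

**Theorem 4.1 (Confidence bound for an acyclic schema).** *Let $\mathbf S=\{\Omega_1,\dots,\Omega_m\}$ be a fixed acyclic schema, let $R$ be a random relation of size $N$, and let $\delta\in(0,1)$. Put $K=\sum_id_{\Omega_i}$. Then, with probability larger than $1-\delta$,*

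$$
\log[1+\rho(R,\mathbf S)]\le\log\frac MN\le\mathcal J(\mathbf S)+\frac{K\log(N+1)+\log(1/\delta)}{N}.
$$

*Proof.* Let $Q_R(t)=\prod_{i=1}^mq_i(t)$, where $q_i(t)=P_R(t[\Omega_i])/P_R(t[\Delta_i])$. When the denominator vanishes, set $q_i(t)=1/d_{\Omega_i\setminus\Delta_i}$. For each value of $t[\Delta_i]$, the factor $q_i$ sums to $1$ over the values of the attributes $\Omega_i\setminus\Delta_i$, and these attributes occur in no earlier factor. Summing them out in the order $i=m,\dots,1$ shows that $Q_R$ is a probability distribution. By (2) and (7),

$$
Z:=\prod_{t\in R}\big(M\,Q_R(t)\big)=\exp\left(N\Big[\log\frac MN-\mathcal J(\mathbf S)\Big]\right).
$$

The distribution $Q_R$ is determined by the $K$ marginal counts on the bags, so (6) holds as before. Markov's inequality and (1) finish the proof. ∎

For $m\ge2$, Proposition 5.3 of [7] bounds the loss of a schema by a sum over the MVDs of its join tree, and then by $(m-1)\mathcal J$ plus deviation terms. Theorem 4.1 also yields a bound by such a sum. Deleting the edge above $\Omega_i$ defines the MVD $\phi_i=\Delta_i\twoheadrightarrow A_i|B_i$, where $B_i\Delta_i$ is the union of the bags in the subtree rooted at $\Omega_i$, and $A_i\Delta_i$ is the union of the other bags. Telescoping and monotonicity of mutual information give

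$$
\mathcal J(\mathbf S)=\sum_{i=2}^mI(\Omega_{1:i-1};\Omega_i\mid\Delta_i)\le\sum_{i=2}^mI(A_i;B_i\mid\Delta_i).
$$

Every bag is an endpoint of some edge, so $K\le\sum_{i\ge2}(d_{A_i}+d_{B_i})d_{\Delta_i}$. Hence, on the event in Theorem 4.1,

$$
\log[1+\rho(R,\mathbf S)]\le\sum_{i=2}^m\big[I(A_i;B_i\mid\Delta_i)+\epsilon(\phi_i,N,\delta)\big].
$$

In [7], the passage from MVDs to schemas uses their Proposition 5.1, which asserts that $1+\rho(R,\mathbf S)\le\prod_i[1+\rho(R,\phi_i)]$ for every relation. The next example shows that this inequality can fail, which is a further reason to argue directly. The example does not affect their theorem for a single MVD.

**Example 4.2.** Take the join tree $\{X_1\}-\{X_2\}-\{X_3\}$ and the six-tuple relation

$$
R=\big(\{1,2\}\times\{1\}\times\{1,2\}\big)\cup\{(1,2,1),(1,3,1)\}.
$$

The join of the three projections has $2\cdot3\cdot2=12$ tuples. Each of $R[X_1]\bowtie R[X_2X_3]$ and $R[X_1X_2]\bowtie R[X_3]$ has $8$ tuples. Thus $1+\rho(R,\mathbf S)=2$, while $\prod_i[1+\rho(R,\phi_i)]=(8/6)^2=16/9<2$.

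## 5 Conclusion

The upper bound of Kenig and Weinberger follows from one likelihood identity, a count of marginals, and the inequalities of Maclaurin and Markov. For a uniformly random relation of size $N$ and a fixed acyclic schema, the deviation term at a fixed confidence level is $O(K\log(N+1)/N)$, where $K$ is the sum of the domain sizes of the bags. The logarithmic factor comes from the count of marginals, which we have not tried to optimize.
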